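\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\bar{\eta}}
\newcommand{\Cf}{C_{\text{fb}}}
\newcommand{\Cs}{C_{\text{fb-csi}}}
\newcommand{\zm}{z_{\min}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title{The Noisy Ising Channel with Feedback:\\ No Gain from Causal State Information, and Exact Capacity Above a Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The noisy Ising channel is a binary finite-state channel whose output is the current input or the state, with equal probability, and whose state is the previous input flipped with probability $\eta$. Shemuel, Sabag and Permuter gave lower bounds on its feedback capacity when the encoder knows the state causally, and their computations suggested that this knowledge does not increase the capacity. We prove this for every $\eta$. We then determine the feedback capacity in closed form for $\eta_c\le\eta\le1-\eta_c$, where $\eta_c\approx0.1603$. Outside this interval the formula is a strict upper bound. As $\eta\uparrow\eta_c$, it exceeds the capacity by $\exp(-(K+o(1))/(\eta_c-\eta))$ for an explicit constant $K$, so the capacity is not analytic at $\eta_c$. Finally, in the range $\eta_c\le\eta<1/2$, the $Q$-graph lower bound attains the capacity at exactly one value of $\eta$. Elsewhere in this range it falls short for every finite graph and every finite auxiliary alphabet.
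\end{abstract}

\begin{IEEEkeywords}
causal state information, dynamic programming, feedback capacity, Ising channel, $Q$-graphs.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{n} encoder that observes the channel state causally can code over \emph{strategies}, that is, maps from states to inputs. Shannon \cite{Shannon} used this idea to find the capacity when the states are i.i.d. Shemuel, Sabag and Permuter \cite{SSP} extended it to finite-state channels (FSCs) with feedback and causal state information (SI). Their capacity formulas are multi-letter. By restricting an auxiliary random variable (RV) to a finite alphabet, they obtained two computable lower bounds, one by dynamic programming (DP) and one by $Q$-graphs.

These bounds were applied in \cite{SSP} to two channels of unknown capacity. The first is a channel with look-ahead, for which Gorle, Ho and Weissman \cite{GHW} recently proved a matching converse. The second is the \emph{noisy Ising channel}, introduced in \cite[Sec.~V-C]{SSP}. It is obtained from the Ising channel \cite{BB} by flipping the stored input with probability $\eta$. For this channel, \cite{SSP} gives a closed-form achievable rate. It also reports that neither larger auxiliary alphabets nor state-dependent strategies improved the numerical bounds, and notes that if this is true in general, then SI does not increase the feedback capacity. Huleihel, Sabag, Aharoni and Permuter \cite{HSAP} later derived nearly tight upper bounds for the channel without SI. To our knowledge, the capacity was known only when the state is noiseless \cite{EP} or i.i.d.

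In this paper, we study how far the bounds of \cite{SSP} for this channel can be improved. We first prove that SI gives no gain for any $\eta$. The proof does not require the value of the capacity. It replaces each step of an encoder that sees the state by a step of one that does not, and pays for the replacement with an a priori bound on the slope of the DP value function. As in \cite{GHW}, the converse uses a potential that depends on a posterior given the message and the past outputs. In \cite{GHW} it suffices to bound the output entropy by one bit per use. Here the optimal outputs have memory, so the decoder's posterior must be tracked as well.

We then find the capacity in closed form for $\eta_c\le\eta\le1-\eta_c$. Without SI, the upper bound in this result is an instance of the $Q$-graph and duality bounds of \cite{SPP,HSAP}, with a first-order Markov test distribution, and we do not claim it as new. What we add is that it holds with SI, and that it is achievable exactly on this interval. The closest earlier result is that of Sharov and Roth \cite{SR}. They treated the Ising channel with a noiseless state and a biased choice between input and state, and also found a closed form up to a threshold.

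Tightness of a $Q$-graph bound is usually proved with a BCJR-invariant input, under which the decoder's posterior takes finitely many values \cite{SPP,SHP}. We show that for $\eta_c\le\eta<1/2$ this is possible at only one value of $\eta$. Our input instead keeps the posterior in an interval, while the output is a two-state Markov chain. The threshold $\eta_c$ is the point at which the posterior recursion becomes unstable, and we find the exact exponent of the resulting loss.

Section~\ref{sec:setup} describes the setting, and Section~\ref{sec:main} states the results. Section~\ref{sec:si} treats the role of SI. Section~\ref{sec:cap} computes the capacity and its behavior at the threshold, and Section~\ref{sec:q} treats the $Q$-graph bound. Section~\ref{sec:concl} concludes. Two technical lemmas are proved in the appendices.

\section{The Communication Setup and Preliminaries}
\label{sec:setup}

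\subsection{Notation}
Binary symbols take values in $\{-1,+1\}$, and information is measured in nats unless stated otherwise. We write $h(x)$ for the entropy of a binary RV with \emph{mean} $x$. Thus $h$ is even, $h'=-\artanh$ and $h''\le-1$. Similarly, $D(x\|x')$ is the relative entropy between the binary laws with means $x$ and $x'$. We write $[x]_+=\max\{x,0\}$ and
\begin{equation}
\be=1-\eta,\qquad \theta=1-2\eta,\qquad \Delta=h(\eta)-h(\be),
\end{equation}
\begin{equation}
\alpha=\frac{\theta(3+\theta)}4,\qquad \beta=\frac{\theta(1-\theta)}4,\qquad L=\frac{1+\theta^2}4 .
\end{equation}
Note that $2\be=1+\theta$ and $\alpha+\beta=\theta$.

\subsection{The Setting}
At time $i$, the output $Y_i$ equals $X_i$ or $S_{i-1}$ according to a fair coin. The new state is $S_i=X_iN_i$, where $P(N_i=-1)=\eta$. The coins, the $N_i$, the initial state $S_0$ and the uniform message $M$ are mutually independent. The law of $S_0$ is arbitrary, and the decoder observes only $Y^n$.

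With feedback and SI, $X_i$ is a function of $(M,S_0^{i-1},Y^{i-1})$. With feedback alone, it is a function of $(M,Y^{i-1})$. The corresponding capacities, under vanishing average error probability, are denoted by $\Cs(\eta)$ and $\Cf(\eta)$.

Multiplying $X_i$, $Y_i$ and $S_{i-1}$ by $(-1)^i$ exchanges $\eta$ and $1-\eta$, so we may assume $\eta\le1/2$. If $\eta=0$, then $S_i=X_i$ and the two capacities coincide. If $\eta=1/2$, then $|\E[Y_i|M,Y^{i-1}]|\le1/2$ for $i\ge2$, and both capacities equal $\ln2-h(1/2)$, the capacity of a binary symmetric channel with crossover probability $1/4$. In all lemmas and proofs we therefore assume $0<\theta<1$.

We use one coding theorem \cite{PWG} (see also \cite[Sec.~VI-A]{SSP}). For every FSC, the following limit exists and
\begin{equation}
\Cf\ge\lim_{n\to\infty}\frac1n\max_{\{P(x_i|x^{i-1},y^{i-1})\}}\ \min_{s_0}\ \sum_{i=1}^nI(X^i;Y_i|Y^{i-1},S_0=s_0).
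\label{eq:pwg}
\end{equation}

\subsection{Dynamic Programming}
Without SI, $\E[Y_i|X^i,Y^{i-1}]=(X_i+\theta X_{i-1})/2$ for $i\ge2$. The previous input then serves as a state, and the DP of \cite{YKT,PCVW} takes the following form.

An \emph{action} is a joint law of a previous input $X'$ and a current input $X$. We identify it with its moments $p=(z,w,c)=(\E X',\E X,\E XX')$, which range over
\begin{equation}
z,w\in[-1,1],\qquad |z+w|-1\le c\le1-|z-w|.
\label{eq:feas}
\end{equation}
The output satisfies $\E[Y|X',X]=(X+\theta X')/2$. Hence
\begin{equation}
\mu\triangleq\E Y=\frac{w+\theta z}2,\qquad k\triangleq\E XY=\frac{1+\theta c}2,\qquad z_y\triangleq\E[X|Y=y]=\frac{w+yk}{1+y\mu},
\end{equation}
where $|\mu|\le\be<1$. We abbreviate $z_{\pm1}$ by $z_\pm$. The reward is
\begin{equation}
r(p)=I(X',X;Y)=h(\mu)-h(\be)-\frac\Delta2(1-c).
\end{equation}
For a continuous function $V$ on $[-1,1]$, define
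\begin{equation}
\Phi_V(\mu,w,k)=\sum_{y=\pm1}\frac{1+y\mu}2\,V\!\left(\frac{w+yk}{1+y\mu}\right),\qquad
(TV)(z)=\max_{w,c}\,\big[r(p)+\Phi_V(\mu,w,k)\big].
\end{equation}
Then $v_n\triangleq T^n0$ is the largest expected reward over $n$ stages. It is even, because the problem is invariant under the \emph{reflection} $(z,w,c)\mapsto(-z,-w,c)$.

\subsection{$Q$-graphs}
A $Q$-graph is a finite set of nodes $\mathcal Q$ with an update rule $q^+=g(q,y)$. Fix also a finite alphabet $\mathcal U$, a function $f$ and a law $P(u^+|u,q)$. Given $(S,U,Q)$, draw $U^+$ from $P(\cdot|U,Q)$, send $X=f(U^+,S)$, obtain $(Y,S^+)$ from the channel, and set $Q^+=g(Q,Y)$. We call this a \emph{BCJR-invariant scheme} if $(S^+,U^+,Q^+)$ has the same law as $(S,U,Q)$ and $(S^+,U^+)-Q^+-(Q,Y)$ is a Markov chain. Its \emph{rate} is $I(U^+,U;Y|Q)$.

By \cite[Th.~5]{SSP}, this rate is a lower bound on $\Cs$ when the chain on $(S,U,Q)$ is irreducible and aperiodic. The closed-form bound $R_{\text{Analytic}}$ of \cite[Th.~7]{SSP} is the rate of such a scheme with $|\mathcal Q|=|\mathcal U|=2$.

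\section{Main Results}
\label{sec:main}

\begin{theorem}[State information]
\label{th:si}
For every $\eta\in[0,1]$, the noisy Ising channel satisfies $\Cs(\eta)=\Cf(\eta)$. For $0<\eta<1/2$, the common value $C(\eta)$ satisfies
\begin{equation}
|v_n(z)-nC(\eta)|\le1\qquad\text{for all }n\ge0\text{ and }z\in[-1,1].
\label{eq:vn}
\end{equation}
\end{theorem}

Thus the choice $|\mathcal U|=2$, $x=u$, found numerically in \cite{SSP}, is optimal in the capacity formula \cite[Th.~2]{SSP}. This does not follow from the state law alone. If the output were $Y_i=X_iS_{i-1}$, SI would raise the capacity from $\ln2-h(\theta)$ to $\ln 2$.

To state the capacity, let
\begin{equation}
\kappa=\frac{\Delta}{1+\theta\be},\qquad t=\tanh\kappa,\qquad
\rho(\eta)=\ln(2\cosh\kappa)-h(\be)-\be^2\kappa .
\end{equation}
Let $\eta_c$ and $\eta_1$ be the roots in $(0,1/2)$ of
\begin{equation}
\theta(3+\theta)=2(1+t)\qquad\text{and}\qquad(3+\theta)t-2\theta t^2=\theta(1+\theta),
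\label{eq:roots}
\end{equation}
respectively. Lemma~\ref{lem:const} below shows that they exist and are unique. Numerically, $\eta_c\approx0.1603$ and $\eta_1\approx0.295$. No proof relies on these approximations.

\begin{theorem}[Feedback capacity]
\label{th:cap}
For $\eta_c\le\eta\le1/2$,
\begin{equation}
\Cs(\eta)=\Cf(\eta)=\rho(\eta).
\end{equation}
For $0\le\eta<\eta_c$, both capacities are strictly smaller than $\rho(\eta)$.
\end{theorem}

The threshold comes from two affine maps, which update the decoder's posterior when the output repeats and when it changes, respectively:
\begin{equation}
A(z)=\frac{\be+(2+\theta)t-2\alpha z}{1+t},\qquad B(z)=\frac{\be-(2-\theta)t+2\beta z}{1-t}.
\end{equation}
Denote their slopes by $-\sigma$ and $\tau$, and their fixed points by $z_A$ and $z_B$. Let $\zm=t/\be$ and $\lambda=\be\kappa$. The following facts are proved in Appendix~\ref{app:const}.

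\begin{lemma}
\label{lem:const}
Each equation in \eqref{eq:roots} has exactly one root in $(0,1/2)$, and $0.15<\eta_c<\eta_1$. Moreover, for $0<\eta<1/2$:
\begin{enumerate}
\item $\sigma\le1$ if and only if $\eta\ge\eta_c$. At $\eta_c$, $\sigma=1$ and $d\sigma/d\eta<0$.
\item $z_A-z_B$ has the sign of $\eta-\eta_1$.
\item If $\eta\ge0.15$, then $\zm<1/3$ and $|z_A-z_B|<z_A-\zm$.
\item $0<\tau<1$ and $0<\lambda<L$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Behavior at the threshold]
\label{th:trans}
As $\eta\uparrow\eta_c$,
\begin{equation}
\rho(\eta)-C(\eta)=\exp\left(-\frac{K+o(1)}{\eta_c-\eta}\right),\qquad
K=\left.\frac{1}{|d\sigma/d\eta|}\,\ln\frac2{1+t}\ \ln\frac{z_A-\zm}{z_B-z_A}\ \right|_{\eta=\eta_c}>0 .
\end{equation}
In particular, $C$ agrees with $\rho$ to every order at $\eta_c$, but is not analytic there.
\end{theorem}

Numerically, $K\approx0.071$. The last theorem describes the reach of the $Q$-graph lower bound.

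\begin{theorem}[$Q$-graph lower bound]
\label{th:q}
Let $\eta_c\le\eta<1/2$. If $\eta\ne\eta_1$, then every BCJR-invariant scheme, with any finite $\mathcal Q$ and $\mathcal U$ and any $f$, has rate strictly smaller than $C(\eta)$. If $\eta=\eta_1$, the two-node scheme of \cite[Th.~7]{SSP} attains $C(\eta)$.
\end{theorem}

Table~\ref{tab} compares the capacity with the closed-form bound of \cite{SSP}.

\begin{table}[h]
\centering
\caption{Rates in bits per channel use}
\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
$\eta$ & $0.17$ & $0.20$ & $0.25$ & $0.40$\\ \hline
$R_{\text{Analytic}}$ \cite[Th.~7]{SSP} & $0.3690$ & $0.3502$ & $0.3186$ & $0.2335$\\ \hline
$C(\eta)$ (Theorem~\ref{th:cap}) & $0.3762$ & $0.3534$ & $0.3191$ & $0.2339$\\ \hline
\end{tabular}
\end{table}

\section{State Information and Proof of Theorem \ref{th:si}}
\label{sec:si}

The proof rests on two lemmas. The first replaces a step with SI by a DP action. The replacement may raise the input--output correlation $k$, but it then gains at least $L$ times the increase. The second lemma shows that this gain covers the effect on all future rewards.

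\subsection{Two Lemmas}

\begin{lemma}[Replacement]
\label{lem:sim}
Let $M$ be a finite RV, and let $S,X$ be binary RVs with $\E[S|M]=\theta\xi$, where $|\xi|\le1$. Let $Y$ equal $X$ or $S$ according to an independent fair coin. Put $\xi^+=\E[X|M,Y]$ and $k^*=\E XY$. Then there is an action $p$ with $z=\E\xi$, $w=\E X$ and $\mu=\E Y$ such that
\begin{equation}
I(M;Y)+\frac{\theta^2}8\,\E\big[(\xi^+)^2-\xi^2\big]+L\,[k-k^*]_+\le r(p).
\label{eq:sim}
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega=\E[X|M]$ and $\mathcal E=\E\Var(X|M,Y)=1-\E(\xi^+)^2$. Let $\tilde X',\tilde X$ be binary and conditionally independent given $M$, with conditional means $\xi$ and $\omega$. Take $p$ to be the law of $(\tilde X',\tilde X)$. It has the required $z,w,\mu$, and
\begin{align}
r(p)-I(M;Y)&=\E\,h\Big(\frac{\omega+\theta\xi}2\Big)-\E\,h\Big(\frac{\tilde X+\theta\tilde X'}2\Big)\nonumber\\
&\stackrel{(a)}{\ge}\frac18\,\E\big[1-\omega^2+\theta^2(1-\xi^2)\big]\nonumber\\
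&\stackrel{(b)}{\ge}\frac L2\,\mathcal E+\frac{\theta^2}8\,\E\big[(\xi^+)^2-\xi^2\big],
\end{align}
where (a) applies $h''\le-1$ conditionally on $M$, and (b) uses $\E[1-\omega^2]\ge\mathcal E$.

Since $k=(1+\theta\E\xi\omega)/2$ and $k^*=(1+\E XS)/2$, we have $k-k^*=-\frac12\E\Cov(X,S|M)$. It remains to show that $-\E\Cov(X,S|M)\le\mathcal E$. Condition on a value of $M$, and let $P_{xs}$ be the law of $(X,S)$. Then
\[
-\Cov(X,S)=4(P_{+-}P_{-+}-P_{++}P_{--})\le4P_{+-}P_{-+},
\]
and we may assume that the right-hand side is positive. Given $X\ne S$, the output is uniform and independent of $X$. Revealing whether $X\ne S$ cannot increase the expected conditional variance, so
\[
\E\Var(X|Y)\ge P(X\ne S)\Var(X|X\ne S)=\frac{4P_{+-}P_{-+}}{P_{+-}+P_{-+}}\ge4P_{+-}P_{-+}.\qedhere
\]
\end{proof}

Let $L_0=\min\{\be\Delta-\theta L,\ \be^2/4\}$. Let $\mathcal V$ be the class of even, concave, continuously differentiable functions $V$ on $[-1,1]$ such that
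\begin{equation}
|V'|\le L\qquad\text{and}\qquad -V'(1/4)\ge L_0 .
\end{equation}

\begin{lemma}[Slope bound]
\label{lem:slope}
If $V\in\mathcal V$, then $TV\in\mathcal V$.
\end{lemma}

The proof is given in Appendix~\ref{app:slope}. Only the bound $|V'|\le L$ is used below. The condition at $1/4$ is there to close the induction.

Let $V_0$ be the even function with $V_0(0)=0$ and $V_0'(z)=-L\min\{4z,1\}$ on $[0,1]$. Since $L_0\le1/4\le L$, we have $V_0\in\mathcal V$, and hence $V_n\triangleq T^nV_0\in\mathcal V$ for all $n$. The operator $T$ is monotone and commutes with the addition of constants. From $-L\le V_0\le0$ we get
\begin{equation}
V_n\le v_n\le V_n+L,\qquad\text{so that}\qquad \max v_n-\min v_n\le2L\le1 .
\end{equation}
The same two properties make $\max v_n$ subadditive and $\min v_n$ superadditive. By Fekete's lemma, there is a number $C^*$ with $\min v_n\le nC^*\le\max v_n$ for all $n$. Thus \eqref{eq:vn} holds with $C^*$ in place of $C(\eta)$. As $\Cf\le\Cs$, it remains to prove that $\Cs\le C^*\le\Cf$.

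\subsection{Proof of Achievability}
Send $X_1=1$, ignore $Y_1$, and follow an optimal $(n-1)$-stage DP policy from $z=1$. For either $s_0$, the sum in \eqref{eq:pwg} equals $v_{n-1}(1)$. Hence $\Cf\ge C^*$.

\subsection{Proof of Converse}
In the setting of Lemma~\ref{lem:sim}, we claim that every $V\in\mathcal V$ satisfies
\begin{equation}
I(M;Y)+\E V\big(\E[X|Y]\big)+\frac{\theta^2}8\,\E\big[(\xi^+)^2-\xi^2\big]\le(TV)(\E\xi).
\label{eq:onestep}
\end{equation}
Under both the true law and the action $p$, we have $\E[Y|X=1]\ge0\ge\E[Y|X=-1]$ whenever these are defined. Hence $\Cov(X,Y)\ge0$ under both laws, that is, $k^*\ge w\mu$ and $k\ge w\mu$. Since $z_+-z_-=2(k-w\mu)/(1-\mu^2)$, the inequality $z_+\ge z_-$ holds as the third argument of $\Phi_V$ moves from $k$ to $k^*$. On this segment,
\[
\partial_k\Phi_V=\tfrac12\big(V'(z_+)-V'(z_-)\big)\in[-L,0].
\]
Therefore $\E V(\E[X|Y])=\Phi_V(\mu,w,k^*)\le\Phi_V(\mu,w,k)+L[k-k^*]_+$. Together with \eqref{eq:sim}, this proves \eqref{eq:onestep}.

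Now fix a code of length $n$ with feedback and SI, and put
\[
\xi_i=\E[X_i|M,Y^i],\qquad Z_i=\E[X_i|Y^i].
\]
For $i\ge2$, the noise $N_{i-1}$ is independent of $(M,X_{i-1},Y^{i-1})$, so $\E[S_{i-1}|M,Y^{i-1}]=\theta\xi_{i-1}$. Apply \eqref{eq:onestep} conditionally on $Y^{i-1}$, with $V=V_{n-i}$, and average:
\[
I(M;Y_i|Y^{i-1})+\E V_{n-i}(Z_i)+\frac{\theta^2}8\E\xi_i^2\le\E V_{n-i+1}(Z_{i-1})+\frac{\theta^2}8\E\xi_{i-1}^2 .
\]
Summing over $2\le i\le n$ gives
\[
I(M;Y^n)\le\ln2+\max V_{n-1}+L+\tfrac18\le(n-1)C^*+3 .
\]
Fano's inequality yields $\Cs\le C^*$, which proves Theorem~\ref{th:si}. \qed

\section{Capacity Computation}
\label{sec:cap}

\subsection{The Gap as a Control Cost}
For an action $p$, define
\begin{equation}
\nu=1-z+w-c=4P(X'=-1,X=1)\ge0,\qquad \ell(p)=D(\mu\|t)+\frac\kappa2\,\nu\ge0 .
\end{equation}
We call $\ell(p)$ the \emph{cost} of $p$.

\begin{lemma}
\label{lem:id}
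Every action satisfies $r(p)=\rho+\lambda(k-z)-\ell(p)$.
\end{lemma}

\begin{proof}
We have $k=\be-\theta(1-c)/2$, $\ \Delta-\lambda\theta=\kappa$ and $1-c=\nu+2\be z-2\mu$. Hence
\[
r(p)-\lambda k=h(\mu)-h(\be)-\be^2\kappa-\frac\kappa2(1-c)
=h(\mu)+\kappa\mu-h(\be)-\be^2\kappa-\lambda z-\frac\kappa2\nu .
\]
Finally, $h(\mu)+\kappa\mu=\ln(2\cosh\kappa)-D(\mu\|t)$.
\end{proof}

Because each $v_n$ is even, the optimal rewards do not change if the next DP state is taken to be $yz_y$ instead of $z_y$. We use this convention throughout the section. The next state then has mean $k$. It equals
\begin{equation}
z_+=\frac{\be+(2+\theta)\mu-2\alpha z-\theta\nu/2}{1+\mu}\qquad\text{or}\qquad
-z_-=\frac{\be-(2-\theta)\mu+2\beta z-\theta\nu/2}{1-\mu},
\label{eq:dyn}
\end{equation}
with probabilities $(1+\mu)/2$ and $(1-\mu)/2$. Every action also satisfies
\begin{equation}
P(X'=1,X=-1)=\nu/4+\be z-\mu\ge0 .
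\label{eq:constraint}
\end{equation}
An action has zero cost if and only if $\mu=t$ and $\nu=0$. We call it the \emph{free action}. By \eqref{eq:constraint}, it can exist only if $z\ge\zm$. Conversely, if $z\ge\zm$, then $w=2t-\theta z$ lies in $[-1,z]$, and $c=1-z+w$ satisfies \eqref{eq:feas}. The free action leads to $A(z)$ with probability $P_A\triangleq(1+t)/2$, and to $B(z)$ otherwise.

Let $\Gamma_n(z)$ be the least expected total cost of $n$ stages from $z$, and let $\delta=\rho-C$. The function $\Gamma_n$ is continuous, since the actions can be parametrized by the compact set of conditional laws $P(x|x')$. In Lemma~\ref{lem:id} the terms $\lambda(k-z)$ telescope in expectation, so $|v_n-n\rho+\Gamma_n|\le2\lambda\le1$. By \eqref{eq:vn} and the superadditivity of $\min\Gamma_n$,
\begin{equation}
|\Gamma_n(z)-n\delta|\le2\quad\text{for all }z,\qquad\qquad 0\le\min_z\Gamma_n(z)\le n\delta .
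\label{eq:gamma}
\end{equation}

\subsection{Proof of Theorem \ref{th:cap}}
The case $\eta=1/2$ was settled in Section~\ref{sec:setup}. At $\eta=0$, $\rho=\ln(3/2)$ exceeds the known capacity of about $0.5755$ bits \cite{EP}.

Let $\eta_c\le\eta<1/2$, and put $\mathcal I=[\zm,\,2z_A-\zm]$. This interval is centered at $z_A$ and $\sigma\le1$, so $A(\mathcal I)\subseteq\mathcal I$. By Lemma~\ref{lem:const}, $z_B\in\mathcal I$ and $0<\tau<1$, so $B(\mathcal I)\subseteq\mathcal I$. Starting from $\zm$, we can therefore use the free action forever. The states remain in $[-1,1]$ because they are conditional means up to sign. Thus $\Gamma_n(\zm)=0$ for all $n$, and \eqref{eq:gamma} gives $\delta=0$.

Let $0<\eta<\eta_c$, and suppose that $\delta=0$. By \eqref{eq:gamma}, the zero sets of the $\Gamma_n$ are nonempty. They are compact and nested, so their intersection $\mathcal Z$ is nonempty. At a point of $\mathcal Z$, the optimal first action is the free action for every horizon. Hence $\mathcal Z$ is invariant under $A$ and $B$. It is bounded and $\sigma>1$, so $\mathcal Z=\{z_A\}$. Then $z_B=z_A$, which contradicts $\eta<\eta_1$. \qed

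\begin{remark}
The free action has a simple description. Let $z=Y_{i-1}\E[X_{i-1}|Y^{i-1}]$. If $Y_{i-1}\ne X_{i-1}$, repeat the input. Otherwise, flip it with probability
\begin{equation}
a(z)=\frac{2(\be z-t)}{1+z}.
\label{eq:flip}
\end{equation}
The input of \cite[Th.~7]{SSP} has the same form with a constant flip probability. Letting it depend on $z$ makes the output repeat with probability exactly $P_A$ after every history.
\end{remark}

\subsection{Proof of Theorem \ref{th:trans}}
Throughout the proof, $\eta\uparrow\eta_c$. Put
\[
d_0=z_B-z_A,\qquad d_1=z_A-\zm,\qquad \Omega=d_1/d_0,\qquad m=\frac{\ln\Omega}{\ln\sigma}.
\]
By Lemma~\ref{lem:const}, $d_0$ has a positive limit, $\Omega$ has a limit greater than $1$, and $\ln\sigma\sim|d\sigma/d\eta|(\eta_c-\eta)$. Hence $m\to\infty$, and it suffices to prove that
\begin{equation}
\delta=P_A^{(1+o(1))m}.
\label{eq:goal}
\end{equation}
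Here $m$ is the number of repeated outputs needed to drive the state from $z_B$ to $\zm$.

\emph{Lower bound on $\delta$.} Fix $\epsilon>0$. Let $j=\lceil\sqrt m\rceil$, and let $n$ be the least odd integer with $n\ge(1+\epsilon)m$. Then $\sigma^n=\Omega^{1+\epsilon}+o(1)$. Take any initial state and any policy, and follow the path that consists of $j$ outputs $y=-1$ and then $n$ outputs $y=1$. Call an action \emph{cheap} if $|\mu-t|+\nu\le m^{-2}$.

Suppose that the first $j+n$ actions on this path are cheap. By \eqref{eq:dyn}, each transition differs from $B$ or $A$ by $O(m^{-2})$, uniformly in the state. After $j$ steps the state is $z_B+o(1)$. After $n$ further steps it is
\[
z_A-\sigma^n\big(d_0+o(1)\big)+O(nm^{-2})=\zm-(\Omega^\epsilon-1)d_1+o(1).
\]
By \eqref{eq:constraint}, $\nu/4+t-\mu\ge\be(\zm-z)$, so the next action is not cheap when $m$ is large.

Thus one of the first $j+n+1$ actions on the path is not cheap. The first such action is reached with probability at least $(1-P_A-m^{-2})^j(P_A-m^{-2})^n$. Since $D(\mu\|t)\ge(\mu-t)^2/2$, its cost is at least $m^{-4}/8$ for large $m$. By \eqref{eq:gamma},
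\[
\delta\ge\frac{\min_z\Gamma_{j+n+1}(z)}{j+n+1}\ge P_A^{(1+\epsilon+o(1))m}.
\]

\emph{Upper bound on $\delta$.} Start at $z_A$, and use the free action until the first time $J$ at which $|z-z_A|>d_1$. Continue optimally from then on. Applying \eqref{eq:gamma} at time $0$ and at time $\min\{n,J\}$ gives
\[
n\delta-2\le\Gamma_n(z_A)\le\delta\,\E\big[n-\min\{n,J\}\big]+2 .
\]
Letting $n\to\infty$, we get $\delta\,\E J\le4$. In particular, $J$ is finite almost surely, since $\delta>0$.

Let $d(z)=\max\{1,|z-z_A|/d_0\}$. Then $d(A(z))\le\sigma d(z)$. Also $B(z)-z_A=\tau(z-z_A)+(1-\tau)d_0$. For $d(z)\le\Omega$, this gives
\[
d(B(z))\le1-\tau+\tau d(z)\le d(z)^\gamma,\qquad \gamma\triangleq\frac{\ln(1-\tau+\tau\Omega)}{\ln\Omega}.
\]
The second inequality holds because $x^\gamma$ is concave and equals $1-\tau+\tau x$ at $x=1$ and at $x=\Omega$. Note that $\gamma$ has a limit in $(0,1)$.

Fix $b>1$ such that $bP_A<1$ at $\eta_c$, and let $\Lambda(z)=b^{\ln d(z)/\ln\sigma}$. Before time $J$, the expected value of $\Lambda$ at the next state is at most
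\[
bP_A\Lambda(z)+\Lambda(z)^\gamma\le\Lambda(z)+K_b ,
\]
where $K_b<\infty$ does not depend on $\eta$ near $\eta_c$. Initially $\Lambda=1$, and at time $J$ we have $\Lambda>b^m$. Optional stopping and Fatou's lemma give $b^m\le1+K_b\E J$. Hence $\delta\le4K_b/(b^m-1)$.

Letting $\epsilon\downarrow0$ and $b\uparrow1/P_A(\eta_c)$ proves \eqref{eq:goal}. Finally, $\rho$ is analytic on $(0,1/2)$, and it equals $C$ to the right of $\eta_c$ but not to the left. So $C$ is not analytic at $\eta_c$. \qed

\section{The $Q$-Graph Bound and Proof of Theorem \ref{th:q}}
\label{sec:q}

Fix a BCJR-invariant scheme, and discard the nodes of zero probability. Define
\[
z(q)=\E[S|Q=q]/\theta,\qquad \xi(u,q)=\E[S|U=u,Q=q]/\theta .
\]
The state $S^+$ is $X$ times an independent noise of mean $\theta$. Stationarity therefore gives $\xi(U^+,Q^+)=\E[X|U^+,Q^+]$, so $|\xi|\le1$. Stationarity and the BCJR property give $z(Q^+)=\E[X|Q,Y]$.

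Apply Lemma~\ref{lem:sim} conditionally on $Q=q$, with $M=(U,U^+)$. Its hypothesis holds because $U^+-(U,Q)-S$ is a Markov chain. We obtain an action $p_q$, with correlation $k_q$, and the true correlation is $k_q^*=\E[Yz(Q^+)|Q=q]$. Reflect $p_q$ if necessary, so that its first coordinate is $|z(q)|$. This does not change $r$, $k$ or the set $\{z_+,-z_-\}$.

Here $\xi^+=\E[X|U,U^+,Q,Y]$, so Jensen's inequality and stationarity give $\E(\xi^+)^2\ge\E\,\xi(U^+,Q^+)^2=\E\,\xi(U,Q)^2$. Consequently,
\begin{align}
\rho-I(U^+,U;Y|Q)&\stackrel{(a)}{\ge}\E\big[\rho-r(p_Q)+L[k_Q-k^*_Q]_+\big]\nonumber\\
&\stackrel{(b)}{=}\E\,\ell(p_Q)+\E\big[L[k_Q-k_Q^*]_+-\lambda(k_Q-k_Q^*)\big]+\lambda\,\E\big[|z(Q^+)|-Yz(Q^+)\big],
\label{eq:three}
\end{align}
where (a) is the average of \eqref{eq:sim}, and (b) follows from Lemma~\ref{lem:id} and $\E|z(Q)|=\E|z(Q^+)|$.

Since $0<\lambda<L$, all three integrands in \eqref{eq:three} are nonnegative. Suppose that the rate is at least $C=\rho$, so that all three vanish. By the first, each $p_q$ is the free action. By the second, $k_q=k_q^*$. Hence, given $Q=q$, the RV $Yz(Q^+)$ takes each of the values $A(|z(q)|)$ and $B(|z(q)|)$ with positive probability. By the third, $Yz(Q^+)=|z(Q^+)|$.

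The finite set $\{|z(q)|:q\in\mathcal Q\}$ is therefore invariant under $A$ and $B$. Since $0<\tau<1$, the only point with a finite orbit under $B$ is $z_B$. So the set is $\{z_B\}$, and $A(z_B)=z_B$. By Lemma~\ref{lem:const}, $\eta=\eta_1$.

Conversely, let $\eta=\eta_1$, so that $A(z_A)=B(z_A)=z_A$. Take $Q^+=Y$ and $X=U^+$. If $U\ne Q$, let $U^+=U$. Otherwise, flip $U$ with the probability $a(z_A)\in(0,1)$ of \eqref{eq:flip}. Consider the law under which $Q$ is uniform, $\E[U|Q]=z_AQ$, and $S$ is $U$ flipped with probability $\eta$. This law is stationary and BCJR-invariant, and the rate is $\rho$ by Lemma~\ref{lem:id}. This is the scheme of \cite[Th.~7]{SSP}, whose flip probability is the unique positive solution of the BCJR constraint. \qed

\section{Conclusions}
\label{sec:concl}
Causal SI does not increase the feedback capacity of the noisy Ising channel, so the DP lower bound of \cite{SSP} with a binary auxiliary RV cannot be improved for any $\eta$. For $\eta_c\le\eta\le1-\eta_c$ the capacity has a closed form. For $\eta_c\le\eta<1/2$ it exceeds every finite $Q$-graph lower bound, except at $\eta_1$. For $0<\eta<\eta_c$ we have no closed form. There the capacity is determined by the one-dimensional recursion in \eqref{eq:vn}, and we do not know whether a finite $Q$-graph attains it.

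\appendices

\section{Proof of Lemma \ref{lem:const}}
\label{app:const}

We regard all quantities as functions of $\theta$. Since $\Delta'=\frac14\ln\frac{9-\theta^2}{1-\theta^2}$,
\[
\Delta=\frac{\ln3}2\,\theta+\sum_{j\ge1}\frac{1-9^{-j}}{4j(2j+1)}\,\theta^{2j+1}.
\]
The coefficients are positive and sum to $\Delta(1)=\ln2$. Hence
\begin{equation}
0.549\,\theta<\Delta\le(0.55+0.15\,\theta^2)\,\theta\le0.7\,\theta .
\label{eq:Delta}
\end{equation}

\emph{Bounds on $t$.} We have
\[
\frac{\theta\kappa'}{\kappa}=\frac{\theta\Delta'}{\Delta}-\frac{\theta+2\theta^2}{2+\theta+\theta^2},
\]
and the last fraction lies in $[3\theta^2/4,1)$. For $\theta\le0.7$, the series gives $0\le\theta\Delta'-\Delta\le\theta^3/(6(1-\theta^2))\le\theta^3/3$, so $1\le\theta\Delta'/\Delta\le1+2\theta^2/3$. Thus $0<\theta\kappa'/\kappa<1$ there. Since $\tanh x/x$ is decreasing, it follows that on $(0,0.7]$ the function $t$ increases, and $t/\theta$ decreases from $\frac12\ln3$.

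For $\theta\ge0.7$ we have $0.55+0.15\theta^2\le0.4(1+\theta\be)$, so $t\le\kappa\le0.4\,\theta$. For $\theta\le0.7$ we have $\kappa\ge0.549\,\theta/1.595\ge0.344\,\theta$, and $\tanh x\ge x-x^3/3$ then gives $t\ge\theta/3$. In summary,
\begin{equation}
\theta/3\le t\le\min\{0.55\,\theta,\ 0.28\}\quad(\theta\le0.7),\qquad\qquad t\le0.4\,\theta\quad(\theta\ge0.7).
\label{eq:t}
\end{equation}

\emph{Part 4.} We have $0<2\beta\le1/8$ and $t\le0.4$, so $0<\tau<1$. Also $\theta\be\le2L$ and $L\ge1/4$, so
\[
0<\lambda\le\frac{0.7\,\theta\be}{1+\theta\be}\le\frac{1.4L}{1+2L}<L .
\]

\emph{Part 1.} We have
\[
\sigma-1=\frac{\theta}{1+t}\left(\frac{3+\theta}2-\frac1\theta-\frac t\theta\right).
\]
The bracket has a positive derivative on $(0,0.7]$ and is negative at $\theta=1/2$. For $\theta\ge0.7$ it is at least $1.85-1/0.7-0.4>0$. So it has a single zero $\theta_c$, which is simple and lies in $(0.5,0.7)$.

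\emph{Part 2.} The fixed points are
\[
z_A=\frac{\be+(2+\theta)t}{1+t+2\alpha},\qquad z_B=\frac{\be-(2-\theta)t}{1-t-2\beta}.
\]
Since $1+2\alpha=(2+\theta)\be$ and $t<\be$, we have $0<z_A<1$. With $F=(3+\theta)t-2\theta t^2-\theta(1+\theta)$, direct expansion gives
\begin{equation}
z_A-z_B=\frac{F}{(1+t+2\alpha)(1-t-2\beta)},\qquad z_A-\zm=\frac{\be(1-\zm^2)}{1+t+2\alpha}.
\label{eq:diffs}
\end{equation}
The function $F/\theta=2-(3+\theta)(1-t/\theta)-2t^2$ is strictly decreasing on $(0,0.7]$, and its limit at $0$ is $\frac32\ln3-1>0$. At $\theta=1/2$, \eqref{eq:Delta} gives $t\le47/220<3/14$, so $F<0$. For $\theta\ge0.7$, \eqref{eq:t} gives $F/\theta\le0.2-0.6\,\theta<0$. Hence $F$ has a single zero $\theta_1$, at which it passes from positive to negative, and $\theta_1<1/2<\theta_c$.

\emph{Part 3.} Let $\theta\le0.7$. Since $\be^2\ge\theta$, we have $\be+\theta\be^2\ge\frac12+\frac\theta2+\theta^2\ge1.9\,\theta$. So $\zm\le\kappa/\be\le0.63/1.9<1/3$, and
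\[
(1-\zm^2)(1-t-2\beta)\ge\tfrac89(1-0.28-0.125)>\tfrac12 .
\]
By \eqref{eq:diffs}, it suffices to show that $|F|\le\be/2=(1+\theta)/4$. The expression $F$ increases with $t$ on $[0,1]$, so \eqref{eq:t} gives
\[
F\le0.65\,\theta-0.45\,\theta^2<\tfrac14,\qquad
F\ge-\tfrac29\theta^2(3+\theta)\ge-0.58\,\theta>-\tfrac14(1+\theta).
\]
This completes the proof. \qed

\section{Proof of Lemma \ref{lem:slope}}
\label{app:slope}

\subsection{Two Inequalities}
We first show that
\begin{equation}
\be\Delta>\theta L\qquad\text{and}\qquad\be\Delta-\alpha L_0+\beta L\le L .
\label{eq:two}
\end{equation}
The first follows from $\Delta>\theta/2$ and $\be/2\ge L$. For the second, we use $\be\Delta\le0.35\,\theta(1+\theta)$, from \eqref{eq:Delta}, and $L\ge\theta/2$.

If $L_0=\be\Delta-\theta L$, the claim reads $(1-\alpha)\be\Delta\le(1-\theta)(1+\alpha)L$. Dividing by $(1-\theta)/4$ turns it into $(4+\theta)\be\Delta\le(4+3\theta+\theta^2)L$. It therefore suffices that $0.7(4+\theta)(1+\theta)\le4+3\theta+\theta^2$, that is, $3\theta^2-5\theta+12\ge0$.

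If $L_0=\be^2/4$, then $L_0\ge\theta/4$. It suffices that $0.35(1+\theta)\le\alpha/4+(1-\beta)/2$, that is, $15\theta^2-23\theta+12\ge0$. Both quadratics have negative discriminant, so \eqref{eq:two} holds.

\subsection{Regularity}
Let $V\in\mathcal V$, $W=TV$ and $G(p)=r(p)+\Phi_V(\mu,w,k)$. The function $\Phi_V$ is a sum of perspectives of a concave function, so $G$ is concave. It is also continuously differentiable and invariant under reflection. Hence $W$ is concave and even. It is continuous, being a maximum over the compact set of laws $P(x|x')$.

Fix $z\in(-1,1)$ and an optimal action $p$ at $z$. Keeping its conditional law $P(x|x')$ fixed while $z$ varies gives a differentiable minorant of $W$ that touches $W$ at $z$. A concave function with such a minorant is differentiable at $z$; this is the argument of \cite{BS}. So $W$ is continuously differentiable on $(-1,1)$. Once $W'$ is shown to be bounded, its monotonicity extends this to $[-1,1]$.

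Call a direction $\mathbf d=(d_z,d_w,d_c)$ \emph{feasible} if $p+\epsilon\mathbf d$ satisfies \eqref{eq:feas} for small $\epsilon>0$. In that case $W(z+\epsilon d_z)\ge G(p+\epsilon\mathbf d)$, so
\begin{equation}
d_z\,W'(z)\ge\partial_{\mathbf d}G(p).
\label{eq:env}
\end{equation}
Put $a_+=-V'(z_+)$ and $a_-=V'(z_-)$, both in $[-L,L]$. We use the directions $\mathbf d^\pm=(1,-\theta,\pm2\be)$, which leave $\mu$ fixed, and $\mathbf d^0=(1,1,0)$. The partial derivatives of $\Phi_V$ are
\[
\partial_w\Phi_V=\frac{a_--a_+}2,\qquad\partial_k\Phi_V=-\frac{a_++a_-}2,\qquad\partial_\mu\Phi_V=\sum_y\frac y2\big(V(z_y)-z_yV'(z_y)\big).
\]
They give
\begin{align}
\partial_cG&=\Delta/2-\theta(a_++a_-)/4,\label{eq:dc}\\
\partial_{\mathbf d^+}G&=\be\Delta+\beta a_+-\alpha a_-,\label{eq:dplus}\\
\partial_{\mathbf d^-}G&=-\be\Delta+\alpha a_+-\beta a_-,\label{eq:dminus}\\
\partial_{\mathbf d^0}G&=-\be\artanh\mu+\tfrac12\big(\psi(z_+)-\psi(-z_-)\big),\label{eq:dzero}
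\end{align}
where $\psi(x)=\be V(x)+(1-\be x)V'(x)$. The function $\psi$ is nonincreasing, because for $x<x'$,
\[
\psi(x')-\psi(x)=\be\big[V(x')-V(x)-(x'-x)V'(x)\big]+(1-\be x')\big[V'(x')-V'(x)\big]\le0 .
\]

\subsection{The Form of an Optimal Action}
Let $0\le z<1$. By \eqref{eq:dc} and \eqref{eq:two}, $\partial_cG\ge(\Delta-\theta L)/2>0$, so $c=1-|z-w|$. If $w>z$, then $\mathbf d^+$ is feasible, and \eqref{eq:env} and \eqref{eq:dplus} give $W'(z)\ge\be\Delta-\theta L>0$. This is impossible for an even concave function. Hence $w\le z$ and $c=1-z+w$, so \eqref{eq:dyn} holds with $\nu=0$.

\subsection{The Upper Bound on the Slope}
Suppose first that $z_+\ge1/4$. Then $w>-1$, so $\mathbf d^-$ is feasible, and $a_+\ge L_0$. By \eqref{eq:env}, \eqref{eq:dminus} and \eqref{eq:two},
\[
-W'(z)\le\be\Delta-\alpha L_0+\beta L\le L .
\]

Suppose next that $z_+<1/4$. By \eqref{eq:dyn} and $z\le1$,
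\[
(7+4\theta)\mu<2\theta^2+4\theta-1=\frac{5\theta(7+4\theta)-(1-\theta)(11+2\theta)}{11},
\]
so $\mu<5\theta/11$. Since $20\theta^2-13\theta+11>0$, this implies $(7-4\theta)\mu<1+2\theta$. By \eqref{eq:dyn} and $z\ge0$, it follows that $-z_->1/4>z_+$. Hence $\psi(z_+)\ge\psi(-z_-)$. The direction $\mathbf d^0$ is feasible, because $w\le z<1$. By \eqref{eq:env}, \eqref{eq:dzero} and the convexity of $\artanh$ on $[0,1)$,
\[
-W'(z)\le\be\artanh\frac{5\theta}{11}\le\be\theta\artanh\frac5{11}=\frac{\be\theta}2\ln\frac83<\frac{\be\theta}2\le L .
\]
Since $W$ is even and concave, the two cases give $|W'|\le L$.

\subsection{The Lower Bound on the Slope}
Let $z=1/4$. If $w<z$, then $-\mathbf d^-$ is feasible, and \eqref{eq:env} and \eqref{eq:dminus} give
\[
-W'(1/4)\ge\be\Delta-\alpha a_++\beta a_-\ge\be\Delta-\theta L\ge L_0 .
\]
If $w=z$, then $c=1$ and $-\mathbf d^0$ is feasible. Along the line $(x,x,1)$ we have $G=h(\be x)-h(\be)+\Phi_V(\be x,x,\be)$. The last term is even and concave in $x$, so it is nonincreasing for $x\ge0$. By \eqref{eq:env},
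\[
-W'(1/4)\ge\be\artanh(\be/4)\ge\be^2/4\ge L_0 .
\]
Hence $W\in\mathcal V$. \qed

\end{document}
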